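# Support Recovery for Spline-Assisted PDE Identification: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

A partial differential equation (PDE) can be identified from noisy data by estimating derivatives with cubic splines and selecting terms with the LASSO. The main theorem of Zhao, Mei and Huo [2020] says that, on an $N\times N$ grid, no false term is selected once the penalty exceeds a multiple of $N^{-57/140}\log N$. A proof faces two difficulties: the spline is defined implicitly, and the same noise enters the response and the covariates.

We give a short proof with the same threshold and probability, for the smoothing level of the original proof and all larger admissible levels. One weighted energy estimate handles the first difficulty. Averaging over independent grid lines handles the second.

We also determine the scope of the theorem. Its eigenvalue condition, which is required almost surely, forces $u_t$ to be constant, and our proof uses this. If the condition is required only with high probability, the theorem is false. For general equations on regular grids, the same tools give the sharp threshold $N^{-1/6}$. They restore the original threshold and probability if two thin boundary strips are left out of the regression.

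## 1 Introduction

Recovering a differential equation from observations of one solution is a basic inverse problem. The SAPDEMI method of Zhao, Mei and Huo [2020], cited below as ZMH, treats it as a sparse regression of the estimated time derivative on monomials in the estimated space derivatives. Their Theorem 3.1 states that the selected monomials belong to the true equation.

ZMH argue through a uniform error bound for each estimated derivative. The LASSO needs much less, because its optimality conditions involve the errors only through finitely many averages over the grid. We bound these averages directly.

This has three consequences. First, we obtain an elementary proof of the theorem under its printed assumptions (Theorem 3.1). Second, since one of those assumptions excludes every nontrivial equation, we prove a version without it (Theorem 3.2). Third, we show that such a version must change the threshold, the estimator or the hypotheses (Proposition 4.1).

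Section 1.1 fixes the notation, and Section 1.2 discusses earlier work.

### 1.1 Problem Formulation

Let $I=[0,X_{\max}]$ and $\Omega=I\times[0,T_{\max}]$. At deterministic knots $x_0<\dots<x_{N-1}$ and $t_0<\dots<t_{N-1}$ we observe
$$u_i^n=u(x_i,t_n)+w_i^n,\qquad w_i^n\overset{\text{i.i.d.}}{\sim}N(0,\sigma^2),\quad\sigma>0 .$$
As in ZMH, $u$ is $C^5$ in $x$ and $C^4$ in $t$, with these derivatives continuous on $\Omega$. Put $\mathbf z=(u,u_x,u_{xx})$, and let $\phi_1,\dots,\phi_K$ be distinct monomials in $\mathbf z$. The equation is
$$u_t=G(\mathbf z):=\sum_{j=1}^K\beta_j^*\phi_j(\mathbf z),\qquad \mathcal S=\operatorname{supp}\boldsymbol\beta^*. \tag{1}$$

For data $\mathbf y\in\mathbb R^N$, the smoothing spline $s=\mathcal L\mathbf y$ minimizes
$$\frac1N\sum_i\big(y_i-s(x_i)\big)^2+h^4\int_I (s'')^2 .$$
This is equation (2) of ZMH with unit weights and smoothing parameter $h^4=(1-\alpha)/(\alpha N)$. For a function $q$, we write $\mathcal Lq$ for the spline of the data $q(x_i)$.

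Smoothing in $x$ for each $t_n$ and differentiating gives the estimate $\widehat{\mathbf z}$ at the grid points. Smoothing in $t$ for each $x_i$, with parameter $g^4$, gives $\widehat u_t$. For arrays on the grid, write
$$\langle a,a'\rangle=N^{-2}\sum_{i,n}a_i^n\,(a')_i^n,\qquad \|a\|^2=\langle a,a\rangle .$$
Let $\widehat{\mathbf X}$ have columns $\phi_j(\widehat{\mathbf z})$. The estimator is
$$\widehat{\boldsymbol\beta}\in\arg\min_{\boldsymbol\beta}\ \tfrac12\|\widehat u_t-\widehat{\mathbf X}\boldsymbol\beta\|^2+\lambda\|\boldsymbol\beta\|_1. \tag{2}$$

The letters $C$ and $c$ denote positive constants that do not depend on $N$ and may change from line to line. Throughout, $N$ is sufficiently large.

### 1.2 Literature Review

The proof in ZMH combines the equivalent kernel of Silverman [1984], the bias expansion of Rice and Rosenblatt [1983], the truncation and Gaussian process bounds of Mack and Silverman [1982], and the strong approximation of Tusnády [1977]. It ends with a primal-dual witness construction. The journal version [Zhao et al., 2024] states a variant with exponent $3/7-r$. He et al. [2022] treat local polynomials, also through strong approximation and a primal-dual witness. We use none of these tools.

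The ideas we do use have precedents. Pointwise stability of smoothing splines was studied by Anderssen et al. [1991], and exponential decay of their weights was proved by Nychka [1995]. Eggermont and LaRiccia [2006] combine energy estimates with Green's functions. Our Lemma 2.1 is a result of this type. We prove it by testing against an exponential weight, a standard device for elliptic equations [see Agmon, 1982].

Lemma 2.2 is known in substance [see Fuchs, 2005; Tropp, 2006; Wainwright, 2009], and our comparison proof is closest to Tropp's. For ordinary differential equations, Brunel [2008] and Gugushvili and Klaassen [2012] showed that averaging improves on the pointwise rate and that the boundary should be discarded. Theorem 3.2 borrows both ideas. The boundary bias exploited in Proposition 4.1 goes back to Rice and Rosenblatt [1983].

Section 2 presents three lemmas, Section 3 the theorems, and Section 4 two counterexamples. The whole proof of the theorem of ZMH is in Appendices B and C.

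## 2 Proposed Method of Proof

In Sections 2.1 and 2.2 we assume the design conditions (A4)–(A6) listed in Section 3.1.

### 2.1 Bound Derivatives by the Sample Data

The first lemma bounds all derivatives of the spline at once. Third derivatives are evaluated away from the knots.

**Lemma 2.1.** There are constants $C$ and $\varepsilon>0$ with the following property. For $x\in I$, put $W(z)=1/\cosh(\varepsilon(z-x)/h)$. Then every $s=\mathcal L\mathbf y$ satisfies
$$s^{(k)}(x)^2\le\frac{C}{Nh^{2k+1}}\sum_iW(x_i)\,y_i^2,\qquad 0\le k\le3 .$$

**Corollary 2.1.** Let $0\le k\le 3$.

1. If $s^{(k)}(x)=\sum_ic_iy_i$ for all $\mathbf y$, then $\sum_ic_i^2\le\sum_ic_i^2/W(x_i)\le C/(Nh^{2k+1})$.
2. If $|y_i|\le|x_i-x|^r$ for a fixed $r\ge0$, then $|s^{(k)}(x)|\le Ch^{r-k}$.
3. If $q''$ is Lipschitz, then $|(\mathcal Lq-q)^{(k)}|\le Ch^{2-k}(\|q''\|_\infty+\|q'''\|_\infty)$ on $I$.

*Proof.* See Appendix B for both statements. □

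### 2.2 Average the Noise over the Grid

By linearity,
$$\widehat{\mathbf z}=\mathbf z+\mathbf b+\boldsymbol\xi,\qquad \widehat u_t=u_t+d+\eta,$$
where the biases $\mathbf b,d$ are deterministic and $\boldsymbol\xi,\eta$ are centered Gaussian. Corollary 2.1(3) gives $|\mathbf b|\le C$ and $|d|\le Cg$.

**Lemma 2.2.** Let $v_x\ge\max\{(Nh^5)^{-1/2},N^{-1/4}\}$ and $v_t\ge(Ng^3)^{-1/2}$. Outside an event of probability at most $CN^2e^{-c/v_x^2}$,
$$\max_{i,n}|\boldsymbol\xi_i^n|\le1,\qquad\|\boldsymbol\xi\|\le Cv_x,\qquad\max_j|\langle\phi_j(\widehat{\mathbf z}),\eta\rangle|\le Cv_xv_t .$$

*Proof.* See Appendix C. □

### 2.3 Identify the Support

The averages that control the LASSO are the scores
$$Z_j=\langle\phi_j(\widehat{\mathbf z}),\ \widehat u_t-G(\widehat{\mathbf z})\rangle,\qquad 1\le j\le K .$$
Let $\Lambda$ be the least eigenvalue of $N^{-2}\widehat{\mathbf X}_{\mathcal S}^\top\widehat{\mathbf X}_{\mathcal S}$. When $\Lambda>0$, put $\boldsymbol\Gamma=(\widehat{\mathbf X}_{\mathcal S}^\top\widehat{\mathbf X}_{\mathcal S})^{-1}\widehat{\mathbf X}_{\mathcal S}^\top\widehat{\mathbf X}_{\mathcal S^c}$. The norm $\|\boldsymbol\Gamma^\top\|_\infty$ is the largest $\ell_1$ norm of a column of $\boldsymbol\Gamma$.

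**Lemma 2.3.** Let $\lambda>0$ and $\mu\in(0,1]$. Suppose that $\Lambda>0$, $\|\boldsymbol\Gamma^\top\|_\infty\le1-\mu$ and $\|\mathbf Z\|_\infty\le\mu\lambda/2$. Then
$$\widehat{\boldsymbol\beta}\text{ is unique},\qquad\operatorname{supp}\widehat{\boldsymbol\beta}\subseteq\mathcal S,\qquad\|\widehat{\boldsymbol\beta}-\boldsymbol\beta^*\|_\infty\le\frac{3\sqrt K\lambda}{2\Lambda}. \tag{3}$$

*Proof.* See Appendix C. □

## 3 Recovery Theory

### 3.1 Model Assumptions

We keep the numbering of ZMH. The first three conditions concern the regression, and are void if $\mathcal S$ is empty.

- **(A1) Invertibility.** $\Lambda>0$ almost surely.
- **(A2) Mutual incoherence.** $\mathbb P(\|\boldsymbol\Gamma^\top\|_\infty\le1-\mu)\ge P_\mu$ for some $\mu\in(0,1]$.
- **(A3) Minimal eigenvalue.** $\Lambda\ge C_{\min}$ almost surely, for a constant $C_{\min}>0$.

The other three concern the splines. They are also assumed in time, with $\zeta_t$ and $g$ in place of $\zeta_x$ and $h$.

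- **(A4) Convergent c.d.f.** The uniform distance $\zeta_x$ between the empirical distribution function of the $x_i$ and a fixed distribution function $F$ on $I$ tends to $0$.
- **(A5) Bounded p.d.f.** $F$ has a Lipschitz density $f$ that is bounded away from $0$ on $I$.
- **(A6) Decreasing smoothing parameter.** $h\to0$ and $\zeta_x/h\to0$.

ZMH write $u_i^n$ for the design points in (A4)–(A6). We read these as conditions on the knots, as in Silverman [1984] and in the journal version.

### 3.2 Main Theory

We begin with Theorem 3.1 of ZMH.

**Theorem 3.1.** Assume (A1)–(A6) and $h^4,g^4\ge N^{-19/35}$. Fix any $L>0$. For large $N$, if
$$\lambda>\frac{\sqrt K}{\mu}\,\frac{32\log N}{LN^{57/140}}, \tag{4}$$
then (3) holds with probability greater than
$$P_\mu-4N\exp\Big(-\frac{(N^{16/105}-\|u\|_{L^\infty(\Omega)})^2}{2\sigma^2}\Big). \tag{5}$$
In fact $\lambda\ge CN^{-16/35}/\mu$ suffices, with probability at least $P_\mu-CN^2e^{-cN^{9/28}}$.

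*Proof.* See Appendix C. □

ZMH leave the smoothing parameter to their proof, where the choice $N^{-19/35}$ produces the exponents in (4) and (5). They also denote it by $\lambda$. If it is meant to equal the LASSO penalty, then (4) makes it larger than $N^{-19/35}$. Our statement covers both readings, and Proposition 4.2 shows that (A6) alone is not enough.

The error bound in (3) replaces their Theorem 3.2. We do not claim the printed form of that bound, in which $C_{\min}$ multiplies instead of divides.

Condition (A3) is stronger than it looks. As Appendix C shows, under Gaussian noise it forces $G$ to be constant. The next theorem drops (A3) and covers every equation (1). Given a fixed closed interval $I'$ in the interior of $I$, the *trimmed* estimator fits the splines to all the data but keeps only the rows with $x_i\in I'$ in $\widehat{\mathbf X}$ and in $\langle\cdot,\cdot\rangle$.

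**Theorem 3.2.** Assume (A1), (A2), (A4) and (A5), with $\zeta_x,\zeta_t=O(N^{-8/19})$, as holds for equispaced knots. Consider either

- **(a)** the trimmed estimator, with $h=N^{-2/19}$, $g=N^{-4/19}$ and $\delta=N^{-8/19}$, or
- **(b)** the estimator (2), with $h=g=\delta=N^{-1/6}$.

For large $N$ and $\lambda\ge C\delta/\mu$, (3) holds with probability at least $P_\mu-CN^2e^{-c/\delta}$. In particular, in case (a) the threshold (4) and the probability (5) are valid.

*Proof.* See Appendix D. □

## 4 Examples

Both examples use $\Omega=[0,1/10]^2$, the knots $x_i=t_i=(i+\frac12)/(10N)$, and the dictionary $1,u,u_x,u_{xx}$. Conditions (A4) and (A5) hold with $\zeta_x=\zeta_t=1/(2N)$.

### 4.1 Example 1: Heat Equation

The natural way to relax (A3) is to require it only with high probability. Theorem 3.1 then fails, and the exponent $1/6$ in Theorem 3.2(b) cannot be improved.

**Proposition 4.1.** Let $u=8t+4x^2$, with the equation $u_t=u_{xx}$, and let $h,g$ be any sequences satisfying (A6). Then (A1) holds, and
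$$\mathbb P\big(\|\boldsymbol\Gamma^\top\|_\infty\le\tfrac12,\ \Lambda\ge25\big)\ge1-CNe^{-cN}.$$
However, if $\lambda=o(N^{-1/6})$, the probability that (2) has a minimizer supported in $\mathcal S$ is at most $\frac12+o(1)$.

*Proof.* See Appendix E. □

Lemma A.1 of ZMH has boundary conditions that their theorem does not list. Our theorems do not need them. This example does not satisfy them, and neither does the transport example on which ZMH test their theorem.

### 4.2 Example 2: Too Little Smoothing

**Proposition 4.2.** Let $u=0$, $\boldsymbol\beta^*=\mathbf 0$ and $h=g=N^{-2/3}$, so that (A1)–(A6) hold with $P_\mu=1$. If $\lambda\to0$, then $\mathbb P(\widehat{\boldsymbol\beta}\ne\mathbf 0)\ge c$.

*Proof.* See Appendix E. □

## A Some Preliminaries

The proofs of the theorems quote two classical facts.

**Spline equations** [Reinsch, 1967]. A natural cubic spline is a $C^2$ function that is cubic between knots and affine outside $[x_0,x_{N-1}]$. The function $s=\mathcal L\mathbf y$ is the unique such spline with
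$$s'''(x_i+)-s'''(x_i-)=\frac{y_i-s(x_i)}{Nh^4}\quad\text{for all }i. \tag{6}$$
Thus $\mathcal L$ is linear and reproduces affine functions. Integration by parts gives
$$h^4\int_Is''\gamma''=\frac1N\sum_i\big(y_i-s(x_i)\big)\gamma(x_i),\qquad\gamma\in C^2(I). \tag{7}$$

**Gaussian squares.** Let $Y_1,\dots,Y_N$ be i.i.d. Gaussian, with any mean. By Bernstein's inequality [Vershynin, 2018, Section 2.8], there is an absolute constant $c$ such that
$$\mathbb P\Big(\tfrac12\mathbb EY_1^2\le\tfrac1N\textstyle\sum_nY_n^2\le2\,\mathbb EY_1^2\Big)\ge1-2e^{-cN}. \tag{8}$$

## B Proof of the Bound on the Spline Derivatives

*Proof of Lemma 2.1.* By (A4)–(A6), each subinterval of $I$ with length in $[h/7,2h]$ contains between $cNh$ and $CNh$ knots. Partition $I$ into intervals $J$ with lengths in $[h,2h]$, and put
$$A_J^2=\frac1{Nh}\sum_{x_i\in J}\big(y_i^2+s(x_i)^2\big).$$

By (6) and Cauchy–Schwarz, the absolute jumps of $s'''$ in $J$ sum to at most $CA_Jh^{-3}$. If $Q$ is the first cubic piece of $s$ in $J$, it follows that $|(s-Q)^{(k)}|\le CA_Jh^{-k}$ on $J$.

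Cut $J$ into seven equal parts. Each contains at least $cNh$ knots, and hence a knot where $|s|\le CA_J$. The odd-numbered parts supply four points, at least $h/7$ apart, where $|Q|\le CA_J$. Lagrange interpolation of $Q$ at these points gives
$$\sup_J|s^{(k)}|\le CA_Jh^{-k},\qquad0\le k\le3. \tag{9}$$

Now let $\varepsilon\le1$. Then $|W'|\le\varepsilon W/h$ and $|W''|\le\varepsilon W/h^2$, and $W$ varies by a factor of at most $e^2$ on each $J$. Put
$$U=\frac1N\sum_iW(x_i)s(x_i)^2,\qquad Y=\frac1N\sum_iW(x_i)y_i^2 .$$
Take $\gamma=Ws$ in (7), drop the nonnegative term $h^4\int W(s'')^2$, and apply (9):
$$\begin{aligned}U&\le\frac1N\sum_iW(x_i)y_is(x_i)-h^4\int_Is''\,(2W's'+W''s)\\&\le\frac{U+Y}2+C\varepsilon\sum_JhA_J^2\sup_JW\ \le\ \Big(\frac12+C_1\varepsilon\Big)(U+Y).\end{aligned}$$
The constant $C_1$ does not depend on $\varepsilon$. Choosing $\varepsilon\le1/(4C_1)$ gives $U\le3Y$. On the interval $J$ that contains $x$ we have $W\ge e^{-2}$, so $A_J^2\le4e^2Y/h$. The lemma now follows from (9). □

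*Proof of Corollary 2.1.* For part 1, apply the lemma to $y_i=c_i/W(x_i)$ and use $W\le1$. Summing over the intervals $J$ and using the exponential decay of $W$ gives
$$\sum_iW(x_i)^{1/2}|x_i-x|^{2r}\le CNh^{2r+1}. \tag{10}$$
Since $W\le W^{1/2}$, part 2 follows. For part 3, subtract from $q$ its tangent line at $x$, which does not change $\mathcal Lq-q$, and apply part 2 with $r=2$. □

## C Proof of Support Set Recovery

*Proof of Lemma 2.2.* By Corollary 2.1(1), the entries of $\boldsymbol\xi$ have variance at most $Cv_x^2$, and those of $\eta$ have variance at most $Cv_t^2$. A union bound gives $\max|\boldsymbol\xi_i^n|\le1$, except with probability $CN^2e^{-c/v_x^2}$.

The lines $(\boldsymbol\xi_i^n)_i$ are i.i.d. in $n$, and the lines $(\eta_i^n)_n$ are i.i.d. in $i$. So (8) and a union bound give $\|\boldsymbol\xi\|\le Cv_x$ and $\|\eta\|\le Cv_t$, except with probability $CNe^{-cN}$.

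The array $a=\phi_j(\mathbf z+\mathbf b)$ is deterministic and bounded. Hence $\langle a,\eta\rangle$ is an average of $N$ independent centered Gaussians, each of variance at most $Cv_t^2$. Its absolute value exceeds $v_xv_t$ with probability at most $2e^{-cNv_x^2}$.

Polynomials are Lipschitz on bounded sets, so outside these events
$$|\langle\phi_j(\widehat{\mathbf z}),\eta\rangle|\le|\langle a,\eta\rangle|+C\|\boldsymbol\xi\|\,\|\eta\|\le Cv_xv_t .$$
Finally, $v_x\ge N^{-1/4}$ implies that $N$ and $Nv_x^2$ are both at least $1/v_x^2$. □

*Proof of Lemma 2.3.* The objective $\Phi$ in (2) is coercive, so it has a minimizer. Given any $\boldsymbol\beta$, put $m=\|\boldsymbol\beta_{\mathcal S^c}\|_1$, and define $\boldsymbol\beta'$ by $\boldsymbol\beta'_{\mathcal S}=\boldsymbol\beta_{\mathcal S}+\boldsymbol\Gamma\boldsymbol\beta_{\mathcal S^c}$ and $\boldsymbol\beta'_{\mathcal S^c}=\mathbf 0$. Then
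$$\|\boldsymbol\beta'\|_1\le\|\boldsymbol\beta\|_1-\mu m,\qquad\|\boldsymbol\beta-\boldsymbol\beta'\|_1\le(2-\mu)m .$$
The vector $\widehat{\mathbf X}(\boldsymbol\beta-\boldsymbol\beta')$ is orthogonal to the columns of $\widehat{\mathbf X}_{\mathcal S}$, and hence to $\widehat{\mathbf X}(\boldsymbol\beta^*-\boldsymbol\beta')$. Expanding the square gives
$$\Phi(\boldsymbol\beta)-\Phi(\boldsymbol\beta')\ge\lambda\mu m-\mathbf Z^\top(\boldsymbol\beta-\boldsymbol\beta')\ge\tfrac12\lambda\mu^2m .$$
So every minimizer is supported in $\mathcal S$. On that subspace $\Phi$ is strictly convex, which gives uniqueness. The optimality condition there is
$$N^{-2}\widehat{\mathbf X}_{\mathcal S}^\top\widehat{\mathbf X}_{\mathcal S}(\widehat{\boldsymbol\beta}-\boldsymbol\beta^*)_{\mathcal S}=\mathbf Z_{\mathcal S}-\lambda\boldsymbol\tau,\qquad\|\boldsymbol\tau\|_\infty\le1 .$$
Taking Euclidean norms gives the error bound. □

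*Proof of Theorem 3.1.* Suppose that $\phi_j$ is nonconstant for some $j\in\mathcal S$. The column $\phi_j(\widehat{\mathbf z})$ depends continuously on the data and vanishes when the data do. The data have a positive density on $\mathbb R^{N^2}$. Hence $\Lambda\le\|\phi_j(\widehat{\mathbf z})\|^2<C_{\min}$ with positive probability, contrary to (A3).

So $G$ is constant and $u$ is affine in $t$. Splines reproduce affine functions, so $d=0$ and $Z_j=\langle\phi_j(\widehat{\mathbf z}),\eta\rangle$. Lemma 2.2 with $v_x=N^{-45/280}$ and $v_t=N^{-83/280}$ gives
$$\mathbb P\big(\|\mathbf Z\|_\infty>CN^{-16/35}\big)\le CN^2e^{-cN^{9/28}} .$$
Together with (A1), (A2) and Lemma 2.3, this proves the last sentence of the theorem. The rest follows because $16/35>57/140$ and $9/28>2\cdot16/105$. □

## D Proof of Support Set Recovery for General Equations

It remains to control the biases. Let $J\subseteq I$ be an interval and let $a$ be Lipschitz. Integrating by parts against the difference of the two distribution functions in (A4) gives
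$$\Big|\frac1N\sum_{x_i\in J}a(x_i)-\int_Jaf\Big|\le C\zeta_x\sup_J(|a|+|a'|). \tag{11}$$
Let $q\in C^3(I)$, $b=\mathcal Lq-q$ and $k\in\{1,2\}$. Apply (11) to $ab^{(k)}$ and integrate by parts once more. If $|a|+|a'|\le C$, we obtain
$$\Big|\frac1N\sum_{x_i\in J}a(x_i)b^{(k)}(x_i)\Big|\le C\sup_J|b^{(k-1)}|+C\zeta_x\sup_J\big(|b^{(k)}|+|b^{(k+1)}|\big). \tag{12}$$

Away from the boundary, the bias is smaller than Corollary 2.1(3) indicates.

**Lemma D.1.** Let $\|q\|_{C^5}\le C$ and $\zeta_x=O(h^3)$. On $I'$, we have $|b|\le Ch^4$ and $|b^{(k)}|\le Ch^{5-k}$ for $1\le k\le3$.

*Proof.* Fix a smooth function $\chi$ that equals $1$ near $I'$ and $0$ near the ends of $I$. By Corollary 2.1(2) with $r=5$, the part $(1-\chi)q$ contributes $O(h^{5-k})$ to $b^{(k)}$ on $I'$. So we may assume that $q$ vanishes near the ends of $I$. Then
$$q(x)=\frac16\int_Iq^{(4)}(z)(x-z)_+^3\,dz,\qquad\int_Iq^{(4)}(z)\,dz=\int_Izq^{(4)}(z)\,dz=0 .$$

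Let $\ell$ be the least squares line for $q^{(4)}/f$ at the knots. By (11), its normal equations have right-hand side $O(\zeta_x)$, and their matrix has a positive definite limit. So the coefficients of $\ell$ are $O(\zeta_x)$. Put
$$\psi=q^{(4)}/f-\ell,\qquad\widetilde q(x)=\frac1{6N}\sum_i\psi(x_i)(x-x_i)_+^3 .$$
By (11) on $[0,x]$, the second and third derivatives of $q-\widetilde q$ are $O(\zeta_x)$.

At the knots, $\psi$ is orthogonal to affine functions, so $\widetilde q$ is a natural spline. Hence (6) gives $\mathcal L(\widetilde q+h^4\psi)=\widetilde q$, that is,
$$b=\big[\mathcal L(q-\widetilde q)-(q-\widetilde q)\big]-h^4\mathcal L\psi .$$
By Corollary 2.1(3), the bracket has $k$th derivative $O(\zeta_xh^{2-k})=O(h^{5-k})$. The function $\psi$ is bounded and Lipschitz, uniformly in $N$. Corollary 2.1(2) with $r=1$, applied to $\psi-\psi(x)$, gives $\mathcal L\psi=O(1)$ and $(\mathcal L\psi)^{(k)}=O(h^{1-k})$ for $k\ge1$. □

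*Proof of Theorem 3.2.* Condition (A6) holds in both cases, and the proofs of Lemmas 2.2 and 2.3 are unaffected by deleting rows. Take $(v_x,v_t)=(N^{-9/38},N^{-7/38})$ in case (a), and $(v_x,v_t)=(N^{-1/12},N^{-1/4})$ in case (b). Then $v_x^2$, $v_xv_t$, $g^2$ and $\zeta_t$ are all $O(\delta)$.

Work on the event of Lemma 2.2, and put $\mathbf a=\phi_j(\mathbf z)\nabla G(\mathbf z)$. Since $\widehat u_t-G(\widehat{\mathbf z})=\eta+d+G(\mathbf z)-G(\widehat{\mathbf z})$, Taylor's formula gives
$$Z_j=\langle\phi_j(\widehat{\mathbf z}),\eta\rangle-\langle\mathbf a,\boldsymbol\xi\rangle+\langle\phi_j(\mathbf z),d\rangle-\langle\mathbf a,\mathbf b\rangle+O\big(\|\boldsymbol\xi\|^2+\|d\|^2+\|\mathbf b\|^2\big).$$
By Lemma 2.3, it suffices to show that each term is $O(\delta)$.

*Noise.* Lemma 2.2 bounds the first term and $\|\boldsymbol\xi\|^2$. By independence in $n$, the variable $\langle\mathbf a,\boldsymbol\xi\rangle$ is centered Gaussian with variance at most $Cv_x^2/N$. Its absolute value exceeds $v_x^2$ with probability at most $2e^{-c/v_x^2}$.

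*Bias in time.* Differentiating $u(x,t)-u(x,t')=\int_{t'}^tG(\mathbf z)$ up to twice in $x$ shows that $\mathbf z$ is Lipschitz in $t$. The time versions of (12) and Corollary 2.1(3) give $|\langle\phi_j(\mathbf z),d\rangle|\le C(g^2+\zeta_t)$ and $\|d\|^2\le Cg^2$.

*Bias in space.* On the line $t=t_n$ we have $\mathbf b=(b,b',b'')$, with $q=u(\cdot,t_n)$. In case (a), Lemma D.1 and (12) give $|\langle\mathbf a,\mathbf b\rangle|+\|\mathbf b\|^2\le Ch^4=C\delta$.

In case (b) we have $\zeta_x=O(h^2)$, so Corollary 2.1(3) and (12) give $|\langle\mathbf a,\mathbf b\rangle|\le Ch$. Taking $\gamma=b$ in (7) shows that $\int_I(\mathcal Lq)''b''\le0$. Therefore, after one integration by parts,
$$\int_I(b'')^2\le-\int_Iq''b''\le C\sup_I|b'|\le Ch .$$
Applying (11) to $(b'')^2$ yields $\|\mathbf b\|^2\le C(h+\zeta_x/h)\le C\delta$.

The last claim of the theorem holds because $8/19>57/140>32/105$. □

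## E Proofs for the Examples

Both examples need a lower bound on the variance. Let $c_i$ be the weights of $s^{(k)}(x)$. Hölder's inequality, Corollary 2.1(1) and (10) give
$$\Big(\sum_ic_i(x_i-x)^k\Big)^4\le\Big(\sum_ic_i^2\Big)\Big(\sum_i\frac{c_i^2}{W(x_i)}\Big)\Big(\sum_iW(x_i)^{1/2}|x_i-x|^{2k}\Big)^2\le CNh^{2k+1}\sum_ic_i^2. \tag{13}$$

*Proof of Proposition 4.1.* Write $V=\widehat u_{xx}$, and let a bar denote the average over the grid. Then $\mathbb EV_i^n=m(x_i)$, where $m=(\mathcal L(4x^2))''$. By (12), $\bar m=8+O(h+\zeta_x/h)\to8$. Put
$$D=\mathbb E\|V-\bar m\|^2=\frac1N\sum_i(m(x_i)-\bar m)^2+\frac1N\sum_i\operatorname{Var}V_i^0 .$$

*A lower bound for $D$.* We have $m(x_0)=0$ and $|m'|\le C/h$, so $|m|\le4$ at $cNh$ or more knots. The first sum is therefore at least $ch$. By (13) with $k=2$, $\operatorname{Var}V_i^0\ge c\,m(x_i)^4/(Nh^5)$. Jensen's inequality now gives
$$D\ge c\Big(h+\frac1{Nh^5}\Big)\ge cN^{-1/6}.$$

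*The assumptions.* The array $V$ is Gaussian with nonzero mean, so (A1) holds. By (8), with probability at least $1-CNe^{-cN}$,
$$\tfrac12(D+\bar m^2)\le\|V\|^2\le2(D+\bar m^2),\qquad\|V-\bar m\|^2\ge D/2,$$
and the noise in $\widehat u$ and $\widehat u_x$ has norm at most $C(Nh^3)^{-1/2}\le Ch\sqrt D$. On this event $\Lambda=\|V\|^2\ge25$. Since $|u|,|u_x|\le0.84$ and their biases are $O(h)$, each of the other three columns has norm at most $1+Ch\sqrt D\le\|V\|/2$. Cauchy–Schwarz gives $\|\boldsymbol\Gamma^\top\|_\infty\le\frac12$.

*Failure of recovery.* Independence in $n$ gives $\mathbb E(\bar V-\bar m)^2\le D/N$. So, with probability tending to $1$,
$$1-\frac{\bar V^2}{\|V\|^2}=\frac{\|V-\bar m\|^2-(\bar V-\bar m)^2}{\|V\|^2}\ge\frac{D}{8(D+\bar m^2)}\ge cN^{-1/6}. \tag{14}$$

Here $\widehat u_t=8+\eta$. If a minimizer is supported in $\mathcal S$, the optimality conditions for the columns $1$ and $V$ give a number $\theta$ with
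$$|8+\bar\eta-\theta\bar V|\le\lambda,\qquad\big|8\bar V+\langle V,\eta\rangle-\theta\|V\|^2\big|\le\lambda .$$
Let $E$ be the event that such a $\theta$ exists. Let $E'$ be the same event for the time-reversed noise $w_i^{N-1-n}$, so that $\mathbb P(E')=\mathbb P(E)$.

Reversal preserves $\bar V$ and $\|V\|$, and changes the signs of $\bar\eta$ and $\langle V,\eta\rangle$. On $E\cap E'$, averaging the two systems gives a $\theta$ with
$$|8-\theta\bar V|\le\lambda,\qquad\big|8\bar V-\theta\|V\|^2\big|\le\lambda .$$
When $\|V\|\ge1$, eliminating $\theta$ yields $8(1-\bar V^2/\|V\|^2)\le2\lambda$, which contradicts (14). Hence $\mathbb P(E\cap E')\to0$, and $2\,\mathbb P(E)\le1+o(1)$. □

*Proof of Proposition 4.2.* Let $\mathbf B$ be the matrix that maps data to the slopes of the spline at the knots. By (13) with $k=1$, $\|\mathbf B\|_F^2\ge ch^{-3}=cN^2$. The score of the column $\widehat u_x$ is $Z=N^{-2}\mathbf w^\top(\mathbf B^\top\otimes\mathbf B)\mathbf w$, so
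$$\mathbb EZ^2\ge\operatorname{Var}Z=\sigma^4N^{-4}\big(\|\mathbf B\|_F^4+(\operatorname{tr}\mathbf B^2)^2\big)\ge c .$$
A quadratic polynomial in Gaussian variables satisfies $\mathbb EZ^4\le81(\mathbb EZ^2)^2$ [Janson, 1997, Chapter 5]. The Paley–Zygmund inequality then gives $\mathbb P(|Z|\ge c)\ge c$. But $\mathbf 0$ minimizes (2) only if $|Z|\le\lambda$. □

## References

Agmon, S. (1982). *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations*. Princeton University Press.

Anderssen, R. S., de Hoog, F. R., and Wahlbin, L. B. (1991). On pointwise stability of cubic smoothing splines with nonuniform sampling points. *RAIRO Modélisation Mathématique et Analyse Numérique*, 25(6):671–692.

Brunel, N. J.-B. (2008). Parameter estimation of ODE's via nonparametric estimators. *Electronic Journal of Statistics*, 2:1242–1267.

Eggermont, P. P. B. and LaRiccia, V. N. (2006). Uniform error bounds for smoothing splines. *IMS Lecture Notes–Monograph Series*, 51:220–237.

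Fuchs, J.-J. (2005). Recovery of exact sparse representations in the presence of bounded noise. *IEEE Transactions on Information Theory*, 51(10):3601–3608.

Gugushvili, S. and Klaassen, C. A. J. (2012). $\sqrt n$-consistent parameter estimation for systems of ordinary differential equations: bypassing numerical integration via smoothing. *Bernoulli*, 18(3):1061–1098.

He, Y., Suh, N., Huo, X., Kang, S. H., and Mei, Y. (2022). Asymptotic theory of $\ell_1$-regularized PDE identification from a single noisy trajectory. *SIAM/ASA Journal on Uncertainty Quantification*, 10(3). arXiv:2103.07045.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Mack, Y. P. and Silverman, B. W. (1982). Weak and strong uniform consistency of kernel regression estimates. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 61(3):405–415.

Nychka, D. (1995). Splines as local smoothers. *The Annals of Statistics*, 23(4):1175–1197.

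Reinsch, C. H. (1967). Smoothing by spline functions. *Numerische Mathematik*, 10:177–183.

Rice, J. and Rosenblatt, M. (1983). Smoothing splines: regression, derivatives and deconvolution. *The Annals of Statistics*, 11(1):141–156.

Silverman, B. W. (1984). Spline smoothing: the equivalent variable kernel method. *The Annals of Statistics*, 12(3):898–916.

Tropp, J. A. (2006). Just relax: convex programming methods for identifying sparse signals in noise. *IEEE Transactions on Information Theory*, 52(3):1030–1051.

Tusnády, G. (1977). A remark on the approximation of the sample DF in the multidimensional case. *Periodica Mathematica Hungarica*, 8(1):53–55.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Transactions on Information Theory*, 55(5):2183–2202.

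Zhao, Y., Huo, X., and Mei, Y. (2024). Identification of partial differential equations-based models from noisy data via splines. *Statistica Sinica*, 34:1461–1482. arXiv:2103.10231.

Zhao, Y., Mei, Y., and Huo, X. (2020). Identification of underlying dynamic system from noisy data with spline. Manuscript, October 15, 2020.
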